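# On the homotopy type of the solution set for vector equilibrium problem

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how far the connectedness theorem of Wang and Gao for the finite-dimensional vector equilibrium problem can be strengthened. Every nonempty compact subset of $\mathbb R^k$ is shown to have the weak homotopy type of the solution set of a problem with $k+2$ smooth convex criteria that satisfies all their hypotheses. Three criteria already give the suspension of every finite complex. We also prove lower bounds for continuous bifunctions that are cone-convex in the second variable and either are cone-concave in the first or have pseudomonotone linear scalarizations. With two criteria, all homotopy groups of positive degree vanish. With $m$ criteria, if the solution set has the weak homotopy type of a finite connected complex, then every product of $m$ cohomology classes of degree one vanishes. As applications, the least number of criteria in this class is exactly three for every sphere of positive dimension, and exactly $2j+1$ for the product of $j$ real projective planes.

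Keywords: Vector equilibrium problem, linear scalarization, connectedness, weak homotopy type, number of criteria.
2020 MSC: 90C29, 90C33, 55P15.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $C\ne\mathbb R^m$ be a closed convex cone in $\mathbb R^m$ with nonempty interior. Let $h:K\times K\to\mathbb R^m$ be continuous, with $h(x,x)=0$ and $h(x,\cdot)$ $C$-convex for all $x\in K$. The vector equilibrium problem with $m$ criteria, (VEP) for short, asks for $\bar x\in K$ with
$$h(\bar x,y)\notin-\operatorname{int}C,\qquad\forall y\in K.$$
Its solution set is written $\bar X$.

Wang and Gao [15] studied $\bar X$ through linear scalarization, an asymptotic cone $R_1\subseteq K^\infty$, and the coercivity condition

(C) there is $r>0$ such that every $x\in K$ with $\|x\|>r$ admits $y\in K$ with $\|y\|\le r$ and $h(x,y)\in-\operatorname{int}C$.

By [15, Theorems 3.11 and 4.6], $\bar X$ is nonempty, compact and connected if (C) holds, $h$ is bounded and each $h(\cdot,y)$ is $C$-concave. Their stated motive for connectedness is to move continuously between solutions. This leads to two questions. What do these hypotheses imply about paths and homotopies in $\bar X$? How does the answer depend on the number of criteria?

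Further connectedness theorems are due to Gong [3] and Hieu [6]. Stronger conclusions are known under stronger assumptions. Zhong et al. [16] obtained path connectedness for vector variational inequalities with strictly pseudomonotone scalarizations, and Hieu [7] obtained it for convex polynomial optimization. Hamada et al. [4] showed that the Pareto set of a smooth strongly convex problem is a simplex under a rank condition. On the negative side, the shadow boundary of a convex body, a closely related object, need not be an absolute neighborhood retract [8]. In general topology, sine curves have been used to construct cell-like continua with nontrivial higher homotopy [2] and compact spaces with prescribed fundamental group [12, 14]. We borrow this use of oscillation. We know of no earlier description of the weak homotopy types of $\bar X$, or of the number of criteria that they require.

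In this paper, we show that the hypotheses of [15] place no restriction on the weak homotopy type of $\bar X$ beyond its being that of a nonempty compact Euclidean set. A fixed number of criteria does restrict it, but does not bound the degrees in which homology occurs. With three criteria the weights form a triangle, and yet spheres of every dimension appear. Under Assumption 2.1 below, two criteria give no sphere of positive dimension, and no fixed number of criteria gives all finite complexes.

Section 2 collects the tools. Section 3 contains the constructions and the lower bounds. In Section 4, we compute the least number of criteria for several families, and we give a planar example in which no path of solutions joins solutions belonging to different weights.

## 2. Notations and preliminaries

Let $C^*$ be the positive polar cone of $C$. Fix $e\in\operatorname{int}C$ and put $C^{*0}=\{\lambda\in C^*:\lambda(e)=1\}$. This is a compact convex set of dimension at most $m-1$. For $\lambda\in C^{*0}$, put
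$$\bar X_\lambda=\{x\in K:\lambda(h(x,y))\ge0,\ \forall y\in K\}.$$
A mapping into $\mathbb R^m$ is $C$-convex ($C$-concave) if its composition with each $\lambda\in C^{*0}$ is convex (concave). We call $h$ $C$-monotone if $h(x,y)+h(y,x)\in-C$ for all $x,y$. We call $\lambda(h)$ pseudomonotone if $\lambda(h(x,y))\ge0$ implies $\lambda(h(y,x))\le0$.

**Assumption 2.1.** The data $K,C,h$ are as in Section 1, and at least one of the following holds:

- (i) $h(\cdot,y)$ is $C$-concave for all $y\in K$;
- (ii) $\lambda(h)$ is pseudomonotone for all $\lambda\in C^{*0}$.

**Lemma 2.2.** *Under Assumption 2.1, $\bar X=\bigcup_{\lambda\in C^{*0}}\bar X_\lambda$. The sets $\bar X$ and $\{(\lambda,x):x\in\bar X_\lambda\}$ are closed, and the sets $\bar X_\lambda$ and $\{\lambda:x\in\bar X_\lambda\}$ are convex.*

*Proof.* The formula is [15, Lemma 3.2]. Convexity of $\bar X_\lambda$ is immediate in case (i). In case (ii), it follows from the identity $\bar X_\lambda=\{x\in K:\lambda(h(y,x))\le0,\ \forall y\in K\}$ of [15, Lemma 3.4]. The rest follows from continuity of $h$ and linearity in $\lambda$. $\square$

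All maps between topological spaces below are continuous, unless stated otherwise, and complexes are nonempty. A *weak homotopy equivalence* induces a bijection of path components and isomorphisms of all homotopy groups at all base points. Spaces joined by a chain of such maps have the same *weak homotopy type*, and hence the same singular homology and cohomology. If one of them is a CW complex, there is a weak homotopy equivalence from it to the other.

Write $D^k$ for the closed $k$-ball. An inclusion $G_0\subseteq G$ is a weak homotopy equivalence if and only if

(W) for every $k\ge0$, every map $(D^k,\partial D^k)\to(G,G_0)$ is homotopic through such maps to a map into $G_0$.

These facts are in [5, Section 4.1].

Let $G$ be a metric space and $t:G\to[0,\infty)$ a map. We call $x\in t^{-1}(0)$ *accessible* if $\operatorname{dist}(x,t^{-1}(c))\to0$ as $c\downarrow0$.

**Lemma 2.3.** *Let $g:D^k\to G$ and $O=\{p:t(g(p))>0\}$. Then $g(p)$ is accessible for every $p$ in the boundary $\partial O$ of $O$ relative to $D^k$.*

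*Proof.* We have $t(g(p))=0$. On any connected neighborhood of $p$, the function $t\circ g$ also takes a positive value, so it takes all sufficiently small positive values. The images of such neighborhoods under $g$ can be made arbitrarily small. $\square$

The next lemma replaces the convex set of weights of a solution by a single continuous choice.

**Lemma 2.4.** *Let $M$ be a compact metric space and $\Lambda$ a compact convex Euclidean set. Let $M_\lambda\subseteq M$, $\lambda\in\Lambda$, be such that $\{(\lambda,p):p\in M_\lambda\}$ is closed and $\{\lambda:p\in M_\lambda\}$ is nonempty and convex for each $p\in M$. Let $V_\lambda\supseteq M_\lambda$ be open in $M$. Then there are $\delta>0$ and a map $\tau:M\to\Lambda$ with the following property. For every $U\subseteq\Lambda$ of diameter at most $\delta$, a single $V_\lambda$ contains both $\tau^{-1}(U)$ and $\bigcup_{\mu\in U}M_\mu$.*

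*Proof.* There is $\delta>0$ such that, for each $\nu\in\Lambda$, the $\delta$-neighborhood of $\bigcup_{\|\mu-\nu\|\le2\delta}M_\mu$ lies in a single $V_\lambda$. Otherwise, take counterexamples with $\delta\to0$ and $\nu\to\lambda$. Compactness then gives a point of $M_\lambda\setminus V_\lambda$, which is impossible.

Cellina's theorem [1, Section 1.12] states that an upper semicontinuous mapping from a metric space with nonempty convex values in $\Lambda$ has continuous approximate selections whose graphs lie arbitrarily near its graph. It gives $\tau$ such that each $p$ admits $\mu\in\Lambda$ and $q\in M_\mu$ with $\operatorname{dist}(p,q)<\delta$ and $\|\tau(p)-\mu\|<\delta$. Now apply the choice of $\delta$ with any $\nu\in U$. $\square$

The following category argument is essentially that of Pawlikowski [11].

**Lemma 2.5.** *Let $S\subseteq\mathbb R^n$ be closed, with $\pi_1(S,x)$ countable. If $\ell_1,\ell_2,\dots$ are loops in $S$ at $x$ whose diameters tend to zero, then all but finitely many are null-homotopic in $S$.*

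*Proof.* For $\omega\in\{0,1\}^{\mathbb N}$, let $L_\omega$ run through $\ell_j$ on $[2^{-j},2^{1-j}]$ when $\omega_j=1$, and stay at $x$ elsewhere. The map $\omega\mapsto L_\omega$ is continuous in the uniform metric.

Each homotopy class of loops is analytic, being a continuous image of the Polish space of homotopies starting at a fixed loop. Thus the classes partition $\{0,1\}^{\mathbb N}$ into countably many analytic sets. Analytic sets have the Baire property [9, Theorem 21.6]. So one of these sets is comeager in a cylinder that fixes the first $j_0$ coordinates.

For $j>j_0$, changing the $j$th coordinate is a homeomorphism of this cylinder. Hence two sequences differing only at $j$ give homotopic loops. This means $\alpha\ell_j\beta\simeq\alpha\beta$ for some loops $\alpha,\beta$, so $\ell_j$ is null-homotopic. $\square$

## 3. Characterizations on the homotopy type of the solution set for (VEP)

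### 3.1. Realization with smooth convex criteria

In this subsection, we reduce the construction of problems to that of compact sets with convex fibers. We then realize all compact Euclidean sets.

**Definition 3.1.**

- (i) A *smooth convex problem* is a (VEP) in which $K$ is a closed ball, $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $h(x,y)=f(y)-f(x)$, with $f_1,\dots,f_m$ convex and $C^\infty$ on $\mathbb R^n$.
- (ii) A *$d$-graph* is a compact set $G\subseteq\Lambda\times\mathbb R^N$, with $\Lambda$ homeomorphic to a $d$-simplex, whose fibers $G_u=\{z:(u,z)\in G\}$, $u\in\Lambda$, are all nonempty and convex.

In a smooth convex problem, $h$ is bounded and $C$-monotone, and both alternatives of Assumption 2.1 hold. Since $K$ is compact, (C) holds and $R_1=\{0\}$. Thus all hypotheses of [15, Theorems 4.6 and 4.8] are satisfied.

**Lemma 3.2.** *Every $d$-graph $G\subseteq\Lambda\times\mathbb R^N$ is homeomorphic to the solution set of a smooth convex problem with $d+1$ criteria in $\mathbb R^{d+N}$. Its fibers correspond to the sets $\bar X_\lambda$.*

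*Proof.* We may assume that $\Lambda$ is a simplex in $\mathbb R^d$ with vertices $a_1,\dots,a_{d+1}$. For each $(u_0,z_0)\in\mathbb R^{d+N}\setminus G$, there is a function
$$q(u,z)=\ell(z)-b\|u-u_0\|^2,\qquad \ell\text{ affine},\quad b>0,$$
with $q(u_0,z_0)>0$ and $q\le0$ on $G$. Indeed, choose $\ell$ positive at $z_0$ and negative on $G_{u_0}$, taking $\ell=1$ if $u_0\notin\Lambda$. On the compact set $G\cap\{\ell\ge0\}$, the norm $\|u-u_0\|$ is bounded away from zero. So any large $b$ works.

Choose countably many such functions $q_j$, with constants $b_j$, so that the sets $\{q_j>0\}$ cover the complement of $G$. Put $\theta(s)=\int_0^s\exp(-1/r)\,dr$ for $s>0$, and $\theta(s)=0$ otherwise. Then $\theta$ is $C^\infty$, $\theta''\ge0$ and $0\le\theta'\le1$.

Choose $c_j>0$ so that $\sum_j2c_jb_j\le1$, and so that all derivatives of $c_j\theta(q_j)$ of order at most $j$ are bounded by $2^{-j}$ on the ball of radius $j$. Then
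$$\psi=\sum_jc_j\theta(q_j)$$
is $C^\infty$ and nonnegative, and its zero set is $G$. If $I_u$ denotes the projection onto the $u$ coordinates, then
$$\nabla^2\psi=\sum_jc_j\big(\theta''(q_j)\nabla q_j\nabla q_j^{T}-2b_j\theta'(q_j)I_u\big)\succeq-I_u.$$
Hence the functions $f_i(u,z)=\frac12\|u-a_i\|^2+\psi(u,z)$ are convex.

Let $K$ be a closed ball containing $G$. For $\lambda\in C^{*0}$ and $a_\lambda=\sum_i\lambda_ia_i$, we have
$$\sum_i\lambda_if_i(u,z)=\tfrac12\|u-a_\lambda\|^2+\psi(u,z)+\text{constant}.$$
So $\bar X_\lambda=\{a_\lambda\}\times G_{a_\lambda}$, and Lemma 2.2 gives $\bar X=G$. $\square$

**Theorem 3.3.** *Every nonempty compact set $Z\subseteq\mathbb R^k$ has the weak homotopy type of the solution set of a smooth convex problem with $k+2$ criteria in $\mathbb R^{k+2}$.*

*Proof.* After a similarity, assume that $0\in Z$ and that $Z$ lies in a facet of a $(k+1)$-simplex $\Lambda$ contained in the unit ball of $\mathbb R^{k+1}$. Let $a$ be the opposite vertex. Put $t(u)=\operatorname{dist}(u,Z)$ and
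$$G_0=Z\times[-1,1],\qquad G_+=\big\{\big(u,\|u\|\cos(1/t(u))\big):u\in\Lambda\setminus Z\big\}.$$
Then $G=G_0\cup G_+$ is a $(k+1)$-graph.

If $(u,z)\in G_0$ is accessible, the levels at which $\cos(1/t)=\pm1$ give $z=\|u\|=-\|u\|$. So no point other than $(0,0)$ is accessible.

Projection identifies $G_+\cup\{(0,0)\}$ homeomorphically with $(\Lambda\setminus Z)\cup\{0\}$. The latter strongly deformation retracts to $0$ by
$$u_s=(1-s)u+s(1-s)\|u\|a,\qquad0\le s\le1.$$
Indeed, $u_s$ is a convex combination of $u$, $a$ and $0$, and it lies off the facet when $u\ne0$ and $0<s<1$.

Let $g:(D^j,\partial D^j)\to(G,G_0)$ and $O=g^{-1}(G_+)$. By Lemma 2.3, $g=(0,0)$ on $\partial O$. Apply the deformation on $\overline O$ and keep $g$ fixed outside $O$. This proves (W). Since $G_0$ is homotopy equivalent to $Z$, Lemma 3.2 completes the proof. $\square$

*Remark 3.4.* The weak homotopy types that occur under the hypotheses of [15, Theorem 4.6] are therefore exactly those of nonempty compact Euclidean sets. The word "weak" cannot be omitted, since $\bar X$ is connected and $Z$ need not be.

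### 3.2. Realization with three criteria

The construction above stores $Z$ in the set of weights. In this subsection, the weights have only two dimensions, and the topology is produced in the fibers.

In the first construction, one weight coordinate runs repeatedly through a finite list of conditions "$z_i=0$ or $z_j=0$". The other chooses between the two alternatives, which keeps the fibers convex. An accessible point must satisfy all the conditions at once.

**Theorem 3.5.** *For every finite simplicial complex $P$, the unreduced suspension $\Sigma P$ has the weak homotopy type of the solution set of a smooth convex problem with three criteria.*

*Proof.* Replace $P$ by the barycentric subdivision of a triangulation of $P\times[0,1]$. This preserves its homotopy type. Now $P$ has $N\ge3$ vertices and at least one nonadjacent pair. Moreover, a set of vertices spans a simplex exactly when its members are pairwise adjacent. In the standard simplex $\Delta\subseteq\mathbb R^N$, we thus have
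$$P=\{z\in\Delta:z_iz_j=0\text{ for all nonadjacent pairs }\{i,j\}\}.$$
List these pairs periodically as $\{i_l,j_l\}$, $l\ge1$, and set
$$T_l=(2^{-l},2^{1-l}),\qquad U_l=\{z\in\Delta:z_{i_l}z_{j_l}=0\}.$$
Each $U_l$ is star-shaped about any third vertex, and $\bigcap_lU_l=P$. Let $\chi(t)$ be the distance from $t$ to $[0,1]\setminus\bigcup_lT_l$.

*Step 1: the graph.* Let $G$ consist of all $(t,w,z)\in[0,1]\times[-1,1]\times\Delta$ such that, whenever $t\in T_l$,
$$\chi(t)z_{i_l}\le\max\{w,0\},\qquad\chi(t)z_{j_l}\le\max\{-w,0\}.$$
This set is closed. Its fiber over $(t,w)$ is convex, and either equals $\Delta$ or contains a third vertex. So $G$ is a $2$-graph.

Forgetting $w$ maps $G$ to
$$H=\{(t,z)\in[0,1]\times\Delta:z\in U_l\text{ whenever }t\in T_l\}.$$
The fibers of this projection are intervals. It has a continuous section, given by $w=\chi(t)(z_{i_l}-z_{j_l})$ for $t\in T_l$ and $w=0$ otherwise. Linear interpolation in $w$ therefore shows that $G$ is homotopy equivalent to $H$.

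The polyhedron
$$H_0=(\{0,1\}\times\Delta)\cup([0,1]\times P)\subseteq H$$
is homotopy equivalent to $\Sigma P$, as one sees by collapsing each of its two simplices $\{0\}\times\Delta$ and $\{1\}\times\Delta$ to a point. It remains to verify (W) for $(H,H_0)$.

*Step 2: deformation near $t=0$.* Let $g=(t,z):(D^k,\partial D^k)\to(H,H_0)$ and $O=\{p:t(p)>0\}$. Each $U_l$ occurs at arbitrarily small levels, so Lemma 2.3 gives $z(\partial O)\subseteq P$. Put $\eta=1/(2N)$. By compactness, there is $\delta=2^{-L}$ such that
$$0<t(p)\le\delta\quad\Longrightarrow\quad\min\{z_i(p),z_j(p)\}\le\eta\ \text{ for all nonadjacent pairs }\{i,j\}.\tag{3.1}$$
For $0\le s\le1$, define $r_s:\Delta\to\Delta$ by
$$r_s(z)_i=\frac{\max\{z_i-s\eta,0\}}{\sum_{j=1}^N\max\{z_j-s\eta,0\}}.$$
The denominator is at least $1/2$, and zero coordinates remain zero. So the homotopy $(t,r_s(z))$ preserves both $H$ and $H_0$. By (3.1), it carries $g$ into $H_0\cup H^\delta$, where $H^\delta=H\cap\{t\ge\delta\}$.

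*Step 3: deformation of the rest.* The polyhedron $H^\delta$ is obtained from $\{1\}\times\Delta$ by adding, in turn,
$$\overline T_1\times U_1,\quad\{2^{-1}\}\times\Delta,\quad\dots,\quad\overline T_L\times U_L,\quad\{2^{-L}\}\times\Delta.$$
Each piece is contractible and meets the preceding union in a copy of some $U_l$. Hence $H^\delta$ is contractible.

Its subpolyhedron $H^\delta\cap H_0=([\delta,1]\times P)\cup(\{1\}\times\Delta)$ is also contractible, so it is a strong deformation retract of $H^\delta$. Consequently, $H_0\cup H^\delta$ strongly deformation retracts to $H_0$. This proves (W), and Lemma 3.2 applies. $\square$

The next construction will show that the bound of Theorem 3.8 is attained.

**Theorem 3.6.** *For every $j\ge1$, the product $(\mathbb{RP}^2)^j$ has the weak homotopy type of the solution set of a smooth convex problem with $2j+1$ criteria.*

*Proof.* A product of $j$ $2$-graphs is a $2j$-graph, and products preserve weak homotopy equivalences. By Lemma 3.2, it suffices to find a $2$-graph with the weak homotopy type of $\mathbb{RP}^2$.

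Let $\mathbb T\subseteq\mathbb C$ be the unit circle. Put $\gamma(s)=(s,s^2)\in\mathbb C^2$ and $B=\operatorname{co}\gamma(\mathbb T)$. Any four distinct points of this curve are affinely independent over $\mathbb R$, by the Vandermonde determinant for $s^{-1},1,s,s^2$. So a point in the relative interior of a chord lies on no other chord, and does not lie on the curve.

For $0<t\le1$, put
$$a(t)=\tfrac12\exp(\mathrm i/t),\qquad\varphi_t(s)=\frac{s+a(t)}{1+\overline{a(t)}s}.$$
Let $\mathcal M$ be the Möbius band $(\mathbb T\times[-1,1])/((s,\sigma)\sim(-s,-\sigma))$. The formula
$$\Psi(t,s,\sigma)=\Big(ts^2,\ \frac{1+\sigma}2\gamma(\varphi_t(s))+\frac{1-\sigma}2\gamma(\varphi_t(-s))\Big)$$
defines a homeomorphism from $(0,1]\times\mathcal M$ onto a set $G_+$. The set $G=G_+\cup(\{0\}\times B)$ is a $2$-graph over the closed unit disc, whose fibers are chords or $B$. The parameter $t$ is the modulus of the first coordinate.

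Suppose $(0,z)$ is accessible and $z\notin\gamma(\mathbb T)$. Each $a$ with $|a|=1/2$ equals $a(t)$ for arbitrarily small $t$. Thus, for each such $a$, the point $z$ lies on a chord with parameters $\varphi_t(s),\varphi_t(-s)$, where $a(t)=a$. These parameters are the endpoints of a hyperbolic geodesic of the unit disc through $a$. The chord through $z$ is unique, so one geodesic would contain the whole circle $|a|=1/2$. This is impossible. Hence all accessible points lie in $\{0\}\times\gamma(\mathbb T)$.

Let $A$ be the union of $\{0\}\times\gamma(\mathbb T)$ and $\Psi((0,1]\times\partial\mathcal M)$. It is a closed annulus, parametrized by
$$(t,v)\mapsto\big(t(\varphi_t^{-1}(v))^2,\gamma(v)\big),\qquad(t,v)\in[0,1]\times\mathbb T,$$
where the first coordinate is $0$ at $t=0$. Put
$$G_0=(\{0\}\times B)\cup A\cup\Psi(\{1\}\times\mathcal M).$$
The contractible set $\{0\}\times B$ has a mapping cylinder neighborhood in $G_0$, so collapsing it is a homotopy equivalence. The quotient is a Möbius band with a disc attached along its boundary, that is, $\mathbb{RP}^2$.

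To verify (W), take $g:(D^k,\partial D^k)\to(G,G_0)$ and put $O=g^{-1}(G_+)$. We have $|\sigma(p)|\to1$ uniformly as $t(p)\to0$ with $p\in O$. Otherwise, some point of $\partial O$ would be mapped to the relative interior of a chord, contrary to Lemma 2.3. Choose $\delta\in(0,1)$ such that $|\sigma(p)|\ge1/2$ when $0<t(p)\le\delta$.

On $O$, replace $\sigma$ by $\max\{-1,\min\{1,(1+r)\sigma\}\}$, $0\le r\le1$. This rule is odd in $\sigma$, so it is well defined on $\mathcal M$. It moves points by at most $(1-|\sigma|)\operatorname{diam}B$, so it extends continuously by the constant homotopy outside $O$.

The homotopy preserves $G_0$ and ends in $G_0\cup\Psi([\delta,1]\times\mathcal M)$. Finally, $[\delta,1]\times\mathcal M$ strongly deformation retracts to $([\delta,1]\times\partial\mathcal M)\cup(\{1\}\times\mathcal M)$. This proves (W). $\square$

### 3.3. Lower bounds on the number of criteria

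The results of this subsection need neither smoothness nor coercivity. We begin by showing that two criteria cannot replace three in Theorem 3.5. Since $\bar X$ may be far from locally connected, we factor a given sphere through a better behaved space of measures. The successive approximation at the end follows the pattern of Michael's selection arguments [10].

**Theorem 3.7.** *Suppose that Assumption 2.1 holds and $m\le2$. Then $\pi_k(\bar X,x)$ is trivial for all $k\ge1$ and $x\in\bar X$.*

*Proof.* Parametrize $C^{*0}$ affinely by $[0,1]$. Let $M=S^k$ with its geodesic metric, let $F:M\to\bar X$, and put $M_t=F^{-1}(\bar X_t)$. By Lemma 2.2, $\Gamma=\{(t,p):p\in M_t\}$ is compact, and $I(p)=\{t:p\in M_t\}$ is a nonempty interval.

The complement of $M_r$ is the disjoint union of the open sets $\{p:\max I(p)<r\}$ and $\{p:\min I(p)>r\}$. Therefore, if $r$ lies between $s$ and $t$, every path from $M_s$ to $M_t$ meets $M_r$. In particular,
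$$\operatorname{dist}(p,M_r)\le\operatorname{dist}(p,M_t),\qquad\forall p\in M_s.\tag{3.2}$$

*Step 1: a space of measures.* Let $E$ be the set of Borel probability measures on $M$, with the Kantorovich–Rubinstein distance
$$\|\mu-\nu\|=\sup\Big\{\int\varphi\,d(\mu-\nu):\varphi\text{ is 1-Lipschitz}\Big\}.$$
This distance comes from a norm and induces the weak topology, in which $E$ is compact [13, Chapter 6]. Put
$$Q_t=\{\mu\in E:\operatorname{supp}\mu\subseteq M_t\},\qquad Q=\bigcup_tQ_t.$$
Each $Q_t$ is convex, and $\{t:\mu\in Q_t\}=\bigcap_{p\in\operatorname{supp}\mu}I(p)$ is an interval. The relation $\mu\in Q_t$ is closed, because it is equivalent to $\int\operatorname{dist}((t,p),\Gamma)\,d\mu(p)=0$. In particular, $Q$ is compact.

The map $\mu\mapsto\int F\,d\mu$ sends $Q_t$ into $\bar X_t$, and sends the Dirac measure at $p$ to $F(p)$. So $F$ factors through $Q$. It suffices to prove that every sphere in $Q$ bounds a ball in $Q$.

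*Step 2: approximate contraction of balls.* Fix $\mu\in Q_s$ and $\rho>0$. Put
$$Q'=\{\nu\in Q:\|\nu-\mu\|\le\rho\},\qquad Q'_t=Q'\cap Q_t.$$
We claim that the compact set $J=\{t:Q'_t\ne\emptyset\}$ is an interval. Let $\nu\in Q'_t$, and let $r$ lie between $s$ and $t$. The image $\mu'$ of $\mu$ under a Borel nearest point map to $M_r$ belongs to $Q_r$. By (3.2),
$$\|\mu-\mu'\|\le\int\operatorname{dist}(p,M_r)\,d\mu\le\int\operatorname{dist}(p,M_t)\,d\mu\le\|\mu-\nu\|\le\rho.$$
So $r\in J$, which proves the claim.

Given $\eta>0$, let $N_t$ be the open $\eta$-neighborhood of $Q'_t$ in $E$. This set is convex. Apply Lemma 2.4 to $Q'$, $J$ and $V_t=Q'\cap N_t$, obtaining $\delta$ and $\tau$. Take a partition $(t_i)$ of $J$ of mesh at most $\delta$, choose $\nu_i\in Q'_{t_i}$, and let $c:J\to E$ interpolate these points linearly.

For each $i$, a single $N_t$ contains $\nu_i$, $\nu_{i+1}$ and $\tau^{-1}([t_i,t_{i+1}])$. Hence $c(J)$, and the linear homotopy from the inclusion of $Q'$ to $c\circ\tau$, both lie in $\bigcup_tN_t$. Since $J$ is contractible, $Q'$ contracts to a point inside its $\eta$-neighborhood in $E$. If $J$ is a point, this is immediate from convexity.

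*Step 3: exact extensions.* We prove by induction on $j\ge1$ that, for a $j$-simplex $\sigma$, every $g:\partial\sigma\to Q$ with image of diameter at most $\rho$ extends to a map $\sigma\to Q$ with image of diameter at most $14\rho$. We may assume $\rho>0$.

Choose $\mu\in g(\partial\sigma)$ and form $Q'$ as above. By Step 2, $g$ extends over $\sigma$ with values in the $\eta$-neighborhood of $Q'$. Triangulate $\sigma$ so that every simplex has image of diameter less than $\eta$.

Keep $g$ on $\partial\sigma$, and move the images of the other vertices by less than $\eta$ into $Q'$. Using the induction hypothesis, extend into $Q$ successively over the remaining simplices of dimensions $1,\dots,j-1$. This step is empty for $j=1$.

The boundary of each small $j$-simplex now has image of diameter at most $\kappa_j\eta$, where $\kappa_j$ depends only on $j$. Choose $\eta$ with $\kappa_j\eta\le\rho/2$. Then the image of the $(j-1)$-skeleton lies within $3\rho/2$ of $\mu$.

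Repeat this construction in each small simplex, with $\rho/2$ in place of $\rho$, and continue. At stage $l\ge0$, extend over each current $j$-simplex by coning from a point of its boundary image. This gives maps $g_l:\sigma\to E$ extending $g$, with
$$\|g_{l+1}-g_l\|_\infty\le3\cdot2^{-l}\rho,\qquad\operatorname{dist}(g_l(p),Q)\le2^{-l}\rho\quad(p\in\sigma).$$
Their uniform limit takes values in $Q$, within $7\rho$ of $\mu$. This completes the induction and the proof. $\square$

For general $m$, the restriction concerns products in cohomology.

**Theorem 3.8.** *Suppose that Assumption 2.1 holds and that $\bar X$ has the weak homotopy type of a finite connected simplicial complex $P$. Then $P$ is covered by $m$ open sets, in each of which every loop is null-homotopic in $P$. Consequently, for any commutative ring $\mathbb A$,*
$$\alpha_1\smile\dots\smile\alpha_m=0,\qquad\forall\alpha_1,\dots,\alpha_m\in H^1(P;\mathbb A).$$

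*Proof.* Give $P$ a geodesic metric. Let $F:P\to\bar X$ be a weak homotopy equivalence, and put $P_\lambda=F^{-1}(\bar X_\lambda)$. The fundamental group of $\bar X$ is countable.

Fix $\lambda$ with $P_\lambda\ne\emptyset$. If $c$ is a path in $P$ with endpoints in $P_\lambda$, close $F\circ c$ to a loop by a segment in the convex set $\bar X_\lambda$. We claim that there is $\eta>0$ such that this loop is null-homotopic whenever $c$ has diameter less than $\eta$.

Otherwise, a sequence of counterexamples shrinks to a point $p\in P_\lambda$. Join their loops to $F(p)$ by segments in $\bar X_\lambda$. This gives essential loops at $F(p)$ with diameters tending to zero, contrary to Lemma 2.5.

Let $V_\lambda$ be the open $\eta/4$-neighborhood of $P_\lambda$. Divide any loop in $V_\lambda$ into paths of diameter less than $\eta/4$, and join the division points to $P_\lambda$ by shortest paths. By the claim, the image of this loop under $F$ is freely homotopic to a polygon in $\bar X_\lambda$. So that image is null-homotopic. Since $F$ is injective on fundamental groups, the loop is null-homotopic in $P$. If $P_\lambda=\emptyset$, put $V_\lambda=\emptyset$.

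Lemmas 2.2 and 2.4 now give $\delta$ and $\tau:P\to C^{*0}$. Triangulate the affine hull of $C^{*0}$ with mesh less than $\delta/2$. For each $i=0,\dots,m-1$, consider the open stars, in the barycentric subdivision, of the barycenters of the $i$-simplices. These stars are pairwise disjoint and have diameter at most $\delta$. Let $W_i$ be the preimage of their union under $\tau$.

The sets $W_i$ cover $P$. Every loop in $W_i$ lies over a single star, hence in a single $V_\lambda$. This proves the first assertion.

It follows that $\alpha_{i+1}$ vanishes on $W_i$, so it comes from $H^1(P,W_i;\mathbb A)$. The product therefore comes from $H^m(P,\bigcup_iW_i;\mathbb A)=0$. $\square$

## 4. Applications

### 4.1. The least number of criteria

For a nonempty compact Euclidean set $Z$, let $m(Z)$ be the least number of criteria of a problem that satisfies Assumption 2.1 and whose solution set has the weak homotopy type of $Z$. The number of variables and the ordering cone are unrestricted. By Theorem 3.3, $m(Z)$ is finite.

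**Theorem 4.1.** *The following statements hold, and all upper bounds are given by smooth convex problems.*

- *(i) $m(\Sigma P)=3$ for every finite complex $P$ whose suspension is not contractible. In particular, $m(S^k)=3$ for all $k\ge1$.*
- *(ii) $m((\mathbb{RP}^2)^j)=2j+1$ for all $j\ge1$.*
- *(iii) $k+1\le m((S^1)^k)\le k+3$ for all $k\ge1$.*

*Proof.* (i) A connected noncontractible finite complex has a nontrivial homotopy group of positive degree. Apply Theorems 3.5 and 3.7.

(ii) The cohomology ring modulo $2$ is $\mathbb F_2[x_1,\dots,x_j]/(x_1^3,\dots,x_j^3)$, with $\deg x_i=1$. The class $x_1^2\cdots x_j^2$ is a nonzero product of $2j$ classes of degree one. Apply Theorems 3.6 and 3.8.

(iii) The torus $(S^1)^k$ has a nonzero product of $k$ classes of degree one, and it embeds in $\mathbb R^{k+1}$. Apply Theorems 3.3 and 3.8. $\square$

*Remark 4.2.* By (ii), the number $m$ in the conclusion of Theorem 3.8 is optimal for every odd $m\ge3$. By (iii), the number $k+2$ in Theorem 3.3 cannot be lowered below $k$. We do not determine the exact value for tori of dimension at least two. The lower bounds use convexity of the sets $\bar X_\lambda$, and are not asserted under $C$-pseudomonotonicity alone.

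### 4.2. Homology and fundamental group of the solution set

Even when the solution set is path connected, a fixed number of criteria leaves much freedom.

**Corollary 4.3.**

- *(i) For any finitely generated abelian groups $A_2,\dots,A_r$, some smooth convex problem with three criteria has a simply connected solution set with $H_i(\bar X;\mathbb Z)\cong A_i$ for $2\le i\le r$.*
- *(ii) Every countable group is the fundamental group of the path connected solution set of a smooth convex problem with six criteria in $\mathbb R^6$.*

*Proof.* For (i), apply Theorem 3.5 to a finite wedge $P$ of connected Moore complexes with $H_{i-1}(P;\mathbb Z)\cong A_i$. For (ii), Przeździecki [12] proved that every countable group is the fundamental group of a compact path connected subset of $\mathbb R^4$. Apply Theorem 3.3 to that set. $\square$

### 4.3. Paths between solutions

Theorem 3.7 does not restrict the number of path components. The last example shows that with two criteria there may be one for every weight.

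**Example 4.4.** Enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$. Let $G\subseteq\mathbb R^2$ consist of the points $(u,\sum_j2^{-j}y_j)$ with $u\in[0,1]$, $y_j\in[-1,1]$, and
$$y_j=\cos\frac1{u-r_j}\qquad\text{whenever }u\ne r_j.$$
This is a continuous image of a closed subset of $[0,1]\times[-1,1]^{\mathbb N}$, and its fibers are points or intervals. So $G$ is a $1$-graph. By Lemma 3.2, it is the solution set of a smooth convex problem with two criteria in the plane.

Fix $j$ and put $t=|u-r_j|$. As $u\to r_j$, the sum $\sum_{i\ne j}2^{-i}y_i$ tends to a limit $b$, independently of the admissible choices of the $y_i$. An accessible point would have second coordinate equal to both $b+2^{-j}$ and $b-2^{-j}$, so there is none.

By Lemma 2.3, no path in $G$ meets both $\{u=r_j\}$ and its complement. Since the $r_j$ are dense, $u$ is constant on every path. Hence the path components of $\bar X$ are exactly the pairwise disjoint sets $\bar X_\lambda$, although $\bar X$ is connected by [15, Theorem 4.6].

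*Remark 4.5.* All the examples apply equally to Pareto solutions. In Lemma 3.2, $f$ is constant on each $\bar X_\lambda$. If $x\in\bar X_\lambda$ and $f(y)\le f(x)$ componentwise, then $y\in\bar X_\lambda$, and so $f(y)=f(x)$. Thus every weak solution is efficient. Moreover, the Pareto front is $\{(\frac12\|u-a_i\|^2)_{i=1}^{d+1}:u\in\Lambda\}$, whatever the fibers of $G$ are.
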